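\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[comma]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Quasi-Polynomial Sample Sizes in Discrete Choice Models with Nested Unobserved Choice Sets}
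\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many decision makers are needed to estimate the distribution of unobserved choice sets in the panel model of \citet{AK}. Choice sets are nested subsets of $Y$ alternatives, the $T\geq3$ choices of a decision maker are independent given her set, and every available alternative is chosen with probability at least $\eps\leq1/(2Y)$. For all such $Y$, $T$, and $\eps$, we determine the logarithm of the worst-case sample size for a fixed accuracy, up to an absolute constant factor. When $\eps=1/(2Y)$ and $T\leq Y$, it is of order $\log Y+\log^2(2Y/T)$. Three periods then identify the model but require $Y^{\Theta(\log Y)}$ decision makers, and so do $Y^{0.99}$ periods. The lower bound holds even if the possible choice sets and the preferences are known. The upper bound uses neither, and it holds although the matrices used for identification can be exponentially close to singular. If preferences are also independent of choice sets, three periods and a sample polynomial in $1/\eps$ suffice.
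\end{abstract}

\section{Introduction}

This paper asks how much data it takes to recover the distribution of choice sets that the researcher does not see. We work in the panel model of \citet{AK}, henceforth AK. Each decision maker (DM) keeps one latent subset of $Y$ alternatives for $T$ periods. Her choices are independent given that set, and her preferences may be correlated with it. AK show that three periods identify the model when the possible sets are nested, as they are when DMs differ in how far they can travel. They also give a consistent estimator, which uses a floor $\eps$ on the probability of choosing an available alternative. We determine how well any estimator can do under these assumptions.

Three periods give identification for every $Y$, which suggests that a short and wide panel can replace a long one. In the worst case, the width required grows faster than any power of $Y$. Let $n^*$ be the number of DMs needed to estimate the distribution of nested choice sets to a fixed accuracy, uniformly over the model. Let $\rho=\max\{2,1/(\eps T)\}$. For all $T\geq3$ and $\eps\leq1/(2Y)$, we prove that, up to absolute constant factors,
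\[
\log(1+n^*)\;\asymp\;\log Y+\log\rho\cdot\log\min\{Y,\rho\}.
\]
Take the floor $\eps=1/(2Y)$, which is half the probability under uniform choice from all alternatives. Then $n^*=Y^{\Theta(\log Y)}$ whenever $3\leq T\leq Y^{0.99}$. A polynomial sample suffices if and only if $T\geq Ye^{-O(\sqrt{\log Y})}$.

The lower bound comes from an explicit pair of populations that have no choice set in common and almost the same distribution of choices. Intuitively, the behavior of DMs with a small set can be extrapolated from that of a few groups with larger sets. Those groups reveal themselves by sometimes choosing new alternatives, but this evidence can be cancelled by rarer groups with still larger sets. Each time the number of sets is multiplied by a constant, the remaining evidence shrinks by a fixed power of $\rho$.

The upper bound does not follow by tracking errors through the identification proof of AK. That proof inverts a matrix which can be exponentially close to singular, even when choice probabilities within each set differ by a factor of at most three. We show instead that at least half of the choice sets are always determined with a polynomial loss of precision. Removing them and repeating takes logarithmically many rounds.

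We also locate the source of the cost. With two periods, the required sample is at least exponential in $Y$, even when the nested sets are known and the model is identified. With three periods, it is polynomial in $1/\eps$ if the nested sets are independent of preferences. It is also polynomial under the excluded choices condition that AK offer as an alternative to nestedness. Finally, AK leave open inference when choice sets are estimated. For both of their sparsity conditions, and given the floor, we bound the diameter of a confidence set that is valid in finite samples.

Our starting point is AK, who build on \citet{Hu} and prove identification and consistency without finite-sample bounds. \citet{CGI} study the estimation of preferences from panels, \citet{BCMT} obtain partial identification from cross sections, and \citet{CS} prove posterior consistency in a logit model. We know of no earlier bounds on $n^*$ of the kind above. The nearest quantitative results concern general mixtures. \citet{BCV} give a robust form of the Kruskal argument used by \citet{AMR}. Their bound depends polynomially on reciprocals of singular values, which can be exponentially large here (Section~\ref{sec:stability}). \citet{GJMRS} give bounds exponential in $k$ for $k$ separated components and at least $2k-1$ observations per unit.

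Our proofs borrow several ideas. The use of determinants to rule out exponential error growth goes back to the analysis of Gaussian elimination with complete pivoting by \citet{Wilkinson}. \citet{SU} recently showed that growth in that algorithm can indeed be quasi-polynomial. These are results about factoring a matrix. Our lower bound needs cancellation among $T$-fold products of probability vectors, and our upper bound compares two unknown decompositions with different supports. One round of our upper bound adapts the uniqueness argument for three-way arrays in \citet{LRA}. Using the ranks of all subfamilies in place of Kruskal ranks follows \citet{LP}, whose results concern exact decompositions. The lower bound combines Richardson extrapolation with Le Cam's two-point method \citep{Tsybakov}, in the tradition of moment-matching bounds for mixtures such as \citet{HK}.

The model is set out in Section~\ref{sec:model} and the bounds in Section~\ref{sec:bounds}. Section~\ref{sec:estimation} gives the estimator and the confidence sets, and Section~\ref{sec:conclusion} closes the paper. Proofs are collected in Appendix~\ref{app:proofs}.

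\section{Model}\label{sec:model}

\subsection{Choice Sets and Preferences}

Let $\cY=\{1,\dots,Y\}$ with $Y\geq2$. A DM draws a choice set $\mathbf{D}$ from a distribution $m$ on a family $\cD$ of nonempty subsets of $\cY$. We allow $m$ to vanish on some members of $\cD$ and set $m(D)=0$ for $D\notin\cD$. In each period $t=1,\dots,T$ she chooses $\mathbf{y}_t\in\mathbf{D}$, and $F_t(y\mid D)$ is the probability that $\mathbf{y}_t=y$ given $\mathbf{D}=D$. We call $\theta=(\cD,m,F)$ a \emph{structure}. Covariates are held fixed throughout.

Because utilities may depend on the choice set, any $F$ that is positive on each set is consistent with utility maximization. It suffices to add logit shocks to the mean utilities $\log F_t(y\mid D)$.

\begin{assumption}[Observables]\label{ass:obs}
The data are the histories $(\mathbf{y}_1,\dots,\mathbf{y}_T)$ of $n$ DMs drawn independently from one structure.
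\end{assumption}

\begin{assumption}[Conditional Independence]\label{ass:ci}
Choices are mutually independent given the choice set, so a history has distribution
\[
P_\theta(y_1,\dots,y_T)=\sum_{D\in\cD}m(D)\prod_{t=1}^TF_t(y_t\mid D).
\]
\end{assumption}

\begin{assumption}[Probability Floor]\label{ass:floor}
There is a known $\eps\in(0,1/(2Y)]$ such that $F_t(y\mid D)\geq\eps$ for all $t$, $D\in\cD$, and $y\in D$.
\end{assumption}

\begin{assumption}[Nestedness]\label{ass:nested}
Of any two sets in $\cD$, one contains the other.
\end{assumption}

Assumption~\ref{ass:ci} is the product formula on which the proofs of AK rest.\footnote{AK state independence for pairs of periods but use it for all periods jointly.} Assumption~\ref{ass:floor} is their Assumption~10, with the added restriction $\eps\leq1/(2Y)$. Some such restriction is natural, since $\eps>1/Y$ would rule out a DM who considers everything. Assumption~\ref{ass:nested} is condition (i) of their Proposition~2. The researcher does not know $\cD$, its size, or the order in which alternatives enter it.

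The family $D_k=\{1,\dots,k\}$, $k=1,\dots,Y$, is called the \emph{standard chain}.

\begin{example}\label{ex:main}
Restaurants are numbered by distance, and a DM who can reach the first $k$ of them faces $D_k$. Let $u_j=1$ for even $j$ and $u_j=3$ for odd $j$. Put $\sigma_k=u_0+\dots+u_{k-1}$ and
\[
F_t(y\mid D_k)=u_{k-y}/\sigma_k,\qquad y\leq k.
\]
Since $\sigma_k\leq2k$, Assumption~\ref{ass:floor} holds with $\eps=1/(2Y)$.
\end{example}

\subsection{Required Sample Size}

Let $\TV(m,m')=\frac12\norm{m-m'}_1$ be the total variation distance. An estimator $\hat m$ maps the data to a distribution over subsets of $\cY$. It is \emph{accurate} at $\theta$ if $\TV(\hat m,m)\leq0.05$ with probability at least $0.95$ under $\theta$. The \emph{required sample size} for a class of structures is the least $n\geq1$ for which one estimator is accurate at every structure in the class. We write $n^*=n^*(Y,T,\eps)$ for the required sample size under Assumptions~\ref{ass:obs}--\ref{ass:nested}.

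Logarithms are natural. The letter $C$ denotes a positive absolute constant whose value may change between occurrences. An unsubscripted norm is Euclidean, for arrays as well as vectors.

\section{Bounds on the Sample Size}\label{sec:bounds}

\subsection{Sample Size and Panel Length}

An alternative at the floor is chosen $\eps T$ times per DM on average. Hence
\[
\rho=\max\left\{2,\frac1{\eps T}\right\}
\]
is roughly the number of DMs one must follow to see it chosen once. Our main result shows that $T$ and $\eps$ affect the order of $\log n^*$ only through $\rho$.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:obs}--\ref{ass:nested} hold and $T\geq3$. Then
\[
\Lambda/C\leq\log(1+n^*)\leq C\Lambda,\qquad\text{where}\quad\Lambda=\log Y+\log\rho\cdot\log\min\{Y,\rho\}.
\]
For a suitable time-invariant $F$ on the standard chain, the lower bound holds even if the researcher knows the chain and $F$.
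\end{thm}

If choice sets were observed, a sample of order $Y$ would be needed, which accounts for the first term of $\Lambda$. The second term is the cost of not observing them. With $T=3$, the theorem gives $1+n^*=\eps^{-\Theta(\log Y)}$. With $\eps=1/(2Y)$ and $3\leq T\leq Y$, it gives $\Lambda=\log Y+\log^2(2Y/T)$.

\subsection{Populations That Are Hard to Tell Apart}

A simple example shows where the factor $\log Y$ in the exponent comes from.

\begin{example}[Harmonic Exponent]\label{ex:harmonic}
Fix $Y$ and $T$, and let $\eps\to0$. Put $\xi_1=0$ and $\xi_k=(2\eps)^{1/(k-1)}$ for $2\leq k\leq Y$. Define
\[
f_y(\xi)=\prod_{j<y}(\xi-\xi_j)\quad(2\leq y\leq Y),\qquad f_1=1-\sum_{y\geq2}f_y,\qquad F_t(y\mid D_k)=f_y(\xi_k).
\]
This probability is zero for $y>k$, at least $(2+o(1))\eps$ for $2\leq y\leq k$, and $1-o(1)$ for $y=1$. The array $f(\xi)^{\otimes T}$ is a polynomial in $\xi$ with bounded coefficients, so its divided difference at $\xi_1,\dots,\xi_Y$ is bounded. That divided difference is a linear combination of the distributions of histories given $D_1,\dots,D_Y$. The coefficient on $D_1$ is $\pm(2\eps)^{-H}$, where $H=1+\frac12+\dots+\frac1{Y-1}$. Separating positive from negative coefficients (Lemma~\ref{lem:twopoint} in the appendix) shows that $n^*$ is at least of order $\eps^{-H}$. With five alternatives, $H=25/12$.
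\end{example}

The constants in Example~\ref{ex:harmonic} depend on $Y$ and $T$, so it says nothing when $\eps$ is of order $1/Y$ or the panel is long. The next result uses a branching construction to remove that dependence.

\begin{thm}\label{thm:lower}
Let $q\geq4$ be an integer. Suppose $Y>4^q$, $\eps\leq1/(2Y)$, $T\geq1$, and $\rho\geq2^{20q}$. On the standard chain there are a time-invariant $F$ satisfying Assumption~\ref{ass:floor} and distributions $m^+$ and $m^-$ with disjoint supports such that the distributions of histories given by Assumption~\ref{ass:ci} satisfy
\[
\TV(P^+,P^-)\leq\rho^{-q/24}.
\]
\end{thm}

For $T\geq3$, both populations meet every assumption of the identification theorem of AK. No choice set occurs in both. Yet no test separates them reliably with a sample much smaller than $\rho^{q/24}$.

\subsection{Linear Independence and Stability}\label{sec:stability}

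AK obtain identification from the linear independence of the vectors $F_t(\cdot\mid D)$. Under nestedness this independence can be very weak.

\begin{examplecont}
In the sum
\[
\sum_{k=1}^d(-3)^{1-k}\sigma_kF_t(y\mid D_k)=\sum_{k=y}^d(-3)^{1-k}u_{k-y},
\]
consecutive terms cancel in pairs, leaving $0$ or $\pm3^{1-d}$. The coefficient on $D_1$ is one. So for each $d\leq Y$, the first $d$ columns of the matrix $[F_t(y\mid D_k)]_{y,k}$ have a singular value of at most $\sqrt d\,3^{1-d}$. Any error bound that scales with the reciprocal of the worst singular value among a fixed fraction of the columns is therefore exponential in $Y$.
\end{examplecont}

The parameters are much better determined than this calculation suggests. Call a family \emph{triangular} if it can be ordered so that every set contains an element that lies in no earlier set. Nested families are triangular. So are families with \emph{excluded choices}, in which every set contains an element that lies in no other set (condition (ii) of Proposition~2 in AK). Let
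\[
J_D=m(D)\,F_1(\cdot\mid D)\otimes F_2(\cdot\mid D)\otimes F_3(\cdot\mid D)
\]
be the array of joint probabilities of facing $D$ and making three given choices, with $J_D=0$ for $D\notin\cD$.

\begin{thm}\label{thm:stability}
Let $T=3$. Suppose $\theta$ and $\theta'$ satisfy Assumptions~\ref{ass:ci} and~\ref{ass:floor}, and each has a triangular family of at most $d$ sets. Then
\[
\sum_{D}\norm{J_D-J'_D}_1\leq\eps^{-C\log(2d)}\,\norm{P_\theta-P_{\theta'}}_\infty.
\]
\end{thm}

The left side is at least $2\,\TV(m,m')$. The two families may differ, and no lower bound on $m(D)$ is imposed. Applying Theorem~\ref{thm:lower}, whose proof uses at most $4^q+1$ sets, shows that the order $\log d$ of the exponent cannot be improved.

\subsection{Two Periods, Excluded Choices, and Exogenous Choice Sets}

If the chain is known, two periods already identify $m$. The last row and column of the table of $(\mathbf{y}_1,\mathbf{y}_2)$ reveal the contribution of the largest set, which can then be subtracted. The third period nevertheless matters a great deal for estimation.

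\begin{prop}\label{prop:two}
Suppose Assumptions~\ref{ass:obs}--\ref{ass:floor} hold, $T=2$, and $Y\geq10$. Even if $\cD$ is known to be the standard chain and $F$ is known to be time invariant, the required sample size is at least $0.45\cdot3^Y/Y^2$.
\end{prop}

In the other direction, each of two restrictions removes the factor $\log Y$ from the exponent.

\begin{prop}\label{prop:poly}
Suppose Assumptions~\ref{ass:obs}--\ref{ass:floor} hold, $T=3$, and one of the following is imposed:
\begin{enumerate}
\item[(i)] (Excluded Choices) The family $\cD$ has excluded choices.
\item[(ii)] (Regularity) The family $\cD$ is nested, and $F_t(y\mid D)\geq F_t(y\mid S)$ for all $t$ and all $D,S\in\cD$ with $y\in D\subseteq S$.
\end{enumerate}
Then the required sample size lies between $0.3/\eps$ and $\eps^{-C}$.
\end{prop}

The inequality in (ii) holds whenever preferences are independent of choice sets. So the two sparsity conditions of AK, which give the same identification result, have different statistical costs. Under nestedness, the superpolynomial cost is due to the dependence between preferences and choice sets.

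\section{Estimation}\label{sec:estimation}

\subsection{Estimator and Confidence Set}

Let $\hat P$ be the empirical distribution of histories. For a finite collection $\cA$ of events, put $\norm{Q}_{\cA}=\max_{A\in\cA}\abs{Q(A)}$. Given a maintained class of structures, let $\cC_n$ consist of its members $\theta$ with
\[
\norm{P_\theta-\hat P}_{\cA}\leq r_n,\qquad r_n=\sqrt{\frac{\log(40\abs{\cA})}{2n}}.
\]
By Hoeffding's inequality and a union bound, $\cC_n$ contains the true structure with probability at least $0.95$, for every $n$. Our estimator is the distribution $m$ of any member of $\cC_n$, and is arbitrary if $\cC_n$ is empty.

This construction is standard, and the issue is the size of $\cC_n$. Define the \emph{diameter} of a set of structures as the supremum of $\TV(m,m')$ over pairs of its members. The estimator is accurate throughout the class if the diameter of $\cC_n$ never exceeds $0.05$.

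\begin{prop}\label{prop:cs}
Suppose Assumptions~\ref{ass:obs}--\ref{ass:floor} hold.
\begin{enumerate}
\item[(i)] Let $T\geq3$, let all maintained structures have triangular families, and let $\cA$ consist of the $Y^3$ events that specify the first three choices. Then the diameter of $\cC_n$ is at most $\eps^{-C\log Y}/\sqrt n$.
\item[(ii)] Under the conditions of Theorem~\ref{thm:lower}, fix its chain and its $F$, and maintain that $m(D_k)\geq1/(2Y)$ for all $k$. There is a structure in this class at which, for every $n$, any confidence set with uniform coverage $0.95$ has diameter at least $\frac14\min\{1,\rho^{q/48}/\sqrt n\}$ with probability at least $0.49$.
\end{enumerate}
\end{prop}

For $T=3$, large $Y$, and large $n$, both bounds have the form $\eps^{-\Theta(\log Y)}/\sqrt n$. Part (ii) shows that the difficulty persists when every choice set is reasonably common and none has to be selected.

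\subsection{Longer Panels}

In a longer panel, some periods can be used to screen DMs. To estimate $m(D)$, we discard a DM who chooses outside $D$ during an initial block of periods. This removes almost all DMs whose sets are much larger than $D$. The other periods are summarized so that all DMs whose sets do not contain $D$ look the same. What remains is a three-period problem with few sets.

\begin{prop}\label{prop:long}
Let $T\geq10$. There is a collection $\cA$ of at most $2^Y(Y+1)^5$ events, depending only on $Y$ and $T$, with the following property. For all $\theta$ and $\theta'$ satisfying Assumptions~\ref{ass:ci}--\ref{ass:nested} and every integer $1\leq\ell\leq Y$,
\[
\max_D\abs{m(D)-m'(D)}\leq(\rho\ell)^{C\log(2\ell)}\left(\norm{P_\theta-P_{\theta'}}_{\cA}+2e^{-\ell/(20\rho)}\,\mathbf{1}\{\ell<Y\}\right).
\]
\end{prop}

The number $\ell$ enters only the analysis. The estimator does not depend on it.

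\subsection{Discussion and Computational Aspects}

Our bounds describe the worst case, and particular structures can be much easier to estimate. We have not optimized the constants. Theorem~\ref{thm:lower} requires a very large $\rho$, so it describes how the problem scales and implies nothing about the five-brand application in AK. The upper bounds are statistical: we do not claim that a member of $\cC_n$ can be found quickly.

\section{Conclusion}\label{sec:conclusion}

With nested choice sets, conditionally independent choices, and a floor $\eps\leq1/(2Y)$, three periods require $\eps^{-\Theta(\log Y)}$ DMs in the worst case. No refinement of the estimator of AK can make this polynomial. Two things can: a panel long enough that $\eps T$ is not too small, or a restriction such as independence between preferences and choice sets. The best constant in the exponent remains open, as does the existence of a fast algorithm that attains the bound.

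\appendix
\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} draws on the other results, so we prove it last. We write $e_y$ for the unit vector at coordinate $y$.

\subsection{A Two-Point Lemma}

\begin{lem}\label{lem:twopoint}
(i) Let $P_1,\dots,P_d$ be probability distributions on a finite set. Suppose $\alpha_1=1$ and $\norm{\sum_k\alpha_kP_k}_1\leq\Delta<1$. Then there are two mixtures of the $P_k$ whose weights have disjoint supports and whose total variation distance is at most $\Delta$.

(ii) If $\TV(m,m')>0.1$ and an estimator is accurate at both $\theta$ and $\theta'$, then $n\,\TV(P_\theta,P_{\theta'})\geq0.9$.
\end{lem}

\begin{proof}
(i) Let $E=\sum_k\alpha_kP_k$, and let $A^+$ and $A^-$ be the sums of the positive and negative parts of the $\alpha_k$. Then $A^+\geq1$. Summing the entries of $E$ gives $\abs{A^+-A^-}\leq\Delta$, so $A^->0$. Normalizing the two parts gives mixtures with $E=A^+P^+-A^-P^-$. The difference $P^+-P^-=E/A^++(A^-/A^+-1)P^-$ has $\ell_1$ norm at most $2\Delta$.

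(ii) The event $\TV(\hat m,m)\leq0.05$ has probability at least $0.95$ under $\theta$ and at most $0.05$ under $\theta'$. Hence $0.9\leq\TV(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\leq n\,\TV(P_\theta,P_{\theta'})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here $\rho=1/(\eps T)$. Put $\lambda=\frac18\log\rho$ and $\Phi(x)=x^{\otimes T}$.

\medskip\noindent\emph{Step 1. Extrapolation weights.} Let $s_1=1$ and $s_{j+1}=4e^{\lambda/j^2}s_j$ for $1\leq j<q$. Then $s_q\leq4^qe^{2\lambda}=4^q\rho^{1/4}$. The Lagrange weights for extrapolating from $s_1,\dots,s_q$ to zero are
\[
\omega_i=\prod_{j\neq i}\frac{s_j}{s_j-s_i}.
\]
Each of $\prod_{j<i}(1-s_j/s_i)$ and $\prod_{j>i}(1-s_i/s_j)$ is at least $1-\sum_{k\geq1}4^{-k}=2/3$. So for $i\geq2$,
\begin{equation}\label{eq:weights}
\abs{\omega_i}\leq\frac94\prod_{j<i}\frac{s_j}{s_i}=\frac94\prod_{j<i}\left(\frac{s_j}{s_{j+1}}\right)^j\leq\frac9{16}\exp\Bigl(-\lambda\sum_{j<i}\frac1j\Bigr)\leq i^{-\lambda}.
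\end{equation}

\medskip\noindent\emph{Step 2. A tree.} Consider finite words $w$ with letters in $\{2,\dots,q\}$. Let $\pi(w)$ be the product of the letters, with $\pi(\emptyset)=1$, and let $wi$ be $w$ followed by the letter $i$.

The number $N(x)$ of words with $\pi(w)\leq x$ is at most $x^2$. This is clear for $0<x<2$. For $x\geq2$, induction on $\lfloor x\rfloor$ gives
\[
N(x)=1+\sum_{i=2}^qN(x/i)\leq1+0.65x^2\leq x^2.
\]
Let $\cI=\{w:\pi(w)\leq2^q\}$, and let $\cL$ be the set of words $wi\notin\cI$ with $w\in\cI$. Then $\abs{\cI}\leq4^q$ and $\abs{\cL}\leq(q-1)4^q$. The set $\cI$ contains all prefixes of its words, and these words have at most $q$ letters. Give them distinct labels $k(w)\in\{2,\dots,\abs{\cI}+1\}$ so that each word has a larger label than its proper prefixes. All labels are at most $Y$.

\medskip\noindent\emph{Step 3. Preferences.} Put $x_\emptyset=e_1$. For $w\in\cI$ and $2\leq i\leq q$, define
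\[
g_w=\eps\sum_{y=2}^{k(w)}(e_y-e_1),\qquad f_w=x_w+g_w,\qquad x_{wi}=x_w+s_ig_w.
\]
We have $\norm{g_w}_1\leq2\cdot4^q\eps$ and $2\cdot16^q\leq2^{5q}\leq\rho^{1/4}$. Therefore
\begin{equation}\label{eq:step}
Ts_q\norm{g_w}_1\leq2\cdot16^q\rho^{-3/4}\leq\rho^{-1/2}.
\end{equation}
For $w\in\cI$ and $0\leq s\leq s_q$, the entries of $x_w+sg_w$ sum to one, and all entries after the first are nonnegative. Its $\ell_1$ distance from $e_1$ is at most $(q+1)\rho^{-1/2}\leq1$. So it is a probability vector with first entry at least $1/2$.

Because prefixes have smaller labels, $f_w$ vanishes outside $D_{k(w)}$. On $D_{k(w)}$ it is at least $\eps$. Set $F_t(\cdot\mid D_1)=e_1$ and $F_t(\cdot\mid D_{k(w)})=f_w$, and let choice be uniform on the remaining sets of the chain. Then Assumption~\ref{ass:floor} holds.

\medskip\noindent\emph{Step 4. Cancellation.} For $w\in\cI$, define $R_w$ by
\begin{equation}\label{eq:node}
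\Phi(x_w)=\omega_1\Phi(f_w)+\sum_{i=2}^q\omega_i\Phi(x_{wi})+R_w.
\end{equation}
Thus $R_w$ is the error in extrapolating $s\mapsto\Phi(x_w+sg_w)$ to zero. On $[0,s_q]$, the $q$th derivative of this map is a sum of at most $T^q$ tensor products. Each has $q$ factors equal to $g_w$, and its other factors are probability vectors. So the derivative has $\ell_1$ norm at most $(T\norm{g_w}_1)^q$. Apply the Lagrange remainder formula to the inner product of the map with an arbitrary array of signs. With \eqref{eq:step}, this gives
\[
\norm{R_w}_1\leq\frac{s_1\cdots s_q}{q!}\,(T\norm{g_w}_1)^q\leq\rho^{-q/2}.
\]

Let $\gamma_\emptyset=1$ and $\gamma_{wi}=\gamma_w\omega_i$. By \eqref{eq:weights}, $\abs{\gamma_w}\leq\pi(w)^{-\lambda}\leq1$. For $w\in\cL$ this gives $\abs{\gamma_w}\leq2^{-q\lambda}\leq\rho^{-q/12}$, because $(\log2)/8>1/12$. Multiply \eqref{eq:node} by $\gamma_w$ and sum over $\cI$. The terms $\gamma_w\Phi(x_w)$ with $w\in\cI\setminus\{\emptyset\}$ appear on both sides and cancel, so
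\[
\Phi(e_1)-\sum_{w\in\cI}\omega_1\gamma_w\Phi(f_w)=\sum_{w\in\cL}\gamma_w\Phi(x_w)+\sum_{w\in\cI}\gamma_wR_w.
\]
The $\ell_1$ norm of the right side is at most
\[
q4^q\rho^{-q/12}\leq8^q\rho^{-q/12}\leq\rho^{-q/24},
\]
where the last step uses $\rho\geq2^{80}$. The left side is a linear combination of the distributions of histories given distinct sets of the chain, with coefficient one on $D_1$. Lemma~\ref{lem:twopoint}(i) gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:stability}}

We prove a version in which the weights need not sum to one. Let $\kappa\geq2$, and let $I$ be a set of at most $\kappa$ elements. A \emph{$\kappa$-system} on $I$ consists of:
\begin{itemize}
\item a possibly empty triangular family $\cD$ of subsets of $I$;
\item for each $D\in\cD$, a weight $m_D\geq0$;
\item for each $D\in\cD$, probability vectors $a_D,b_D,c_D\in\mathbb{R}^I$ that vanish outside $D$ and are at least $1/\kappa$ on $D$.
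\end{itemize}
Put $J_D=m_D\,a_D\otimes b_D\otimes c_D$. For $D\notin\cD$, all these objects are zero. Triangularity implies $\abs{\cD}\leq\kappa$. Deleting sets from a $\kappa$-system leaves a $\kappa$-system.

\begin{lem}\label{lem:volume}
Consider any one of the collections $(a_D)_{D\in\cD}$, $(b_D)_{D\in\cD}$, $(c_D)_{D\in\cD}$ of a $\kappa$-system.
\begin{enumerate}
\item[(i)] One can delete at most $\abs{\cD}/120$ of the vectors so that each remaining vector is at distance at least $\kappa^{-120}$ from the span of the other remaining vectors.
\item[(ii)] At most $4k/3$ of the vectors lie within distance $\kappa^{-8}$ of a given subspace of dimension $k$.
\end{enumerate}
\end{lem}

\begin{proof}
The volume of $v_1,\dots,v_u$ is $\norm{v_1\wedge\dots\wedge v_u}$, the square root of their Gram determinant. Any $u$ vectors of the collection have a triangular $u\times u$ submatrix with diagonal entries at least $1/\kappa$. By the Cauchy--Binet formula, their volume is at least $\kappa^{-u}$. Each vector has norm at most one, so the volume is also at most one.

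(i) While some vector is closer than $\kappa^{-120}$ to the span of the others, delete it. The volume before a deletion equals that distance times the volume after it. If there are $s$ deletions, then $\kappa^{-\abs{\cD}}\leq\kappa^{-120s}$.

(ii) Suppose $u>k$ vectors lie that close to the subspace. Write each as its projection on the subspace plus a residual, and expand the exterior product into $2^u$ terms. A term with more than $k$ projections is zero. Every other term has norm at most $\kappa^{-8(u-k)}$. Hence $\kappa^{-u}\leq2^u\kappa^{-8(u-k)}\leq\kappa^{u-8(u-k)}$, which gives $u\leq4k/3$.
\end{proof}

\begin{lem}\label{lem:round}
Take two $\kappa$-systems on $I$, the second marked by primes. Let $r=\abs{\cD\cup\cD'}$ and $\eta=\norm{\sum_DJ_D-\sum_DJ'_D}$. For an absolute constant $C_0$, at least $r/2$ of the sets $D\in\cD\cup\cD'$ satisfy
\begin{equation}\label{eq:match}
\norm{J_D-J'_D}\leq\kappa^{C_0}\eta.
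\end{equation}
If none of the six collections of vectors needs a deletion in Lemma~\ref{lem:volume}(i), then all $r$ sets satisfy \eqref{eq:match}.
\end{lem}

\begin{proof}
Write $X\approx X'$ if $\norm{X-X'}\leq\kappa^C\eta$ for an absolute constant $C$. Up to a change in $C$, this relation is transitive, and it survives sums of at most $\kappa$ terms and linear maps whose norm is at most a fixed power of $\kappa$. We use these rules a bounded number of times.

\medskip\noindent\emph{Step 1. Projecting out a few sets.} Apply Lemma~\ref{lem:volume}(i) to $(a_D)_{D\in\cD}$ and to $(b'_S)_{S\in\cD'}$. Let $\cG\subseteq\cD$ and $\cG'\subseteq\cD'$ index the remaining vectors. There are dual vectors $a_D^*$ and $b_S^*$ of norm at most $\kappa^{120}$ with
\[
\langle a_D^*,a_{\tilde D}\rangle=\mathbf{1}\{D=\tilde D\}\quad(D,\tilde D\in\cG),\qquad\langle b_S^*,b'_{\tilde S}\rangle=\mathbf{1}\{S=\tilde S\}\quad(S,\tilde S\in\cG').
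\]
Let $V$ be the span of the $c_D$ with $D\in\cD\setminus\cG$ and the $c'_S$ with $S\in\cD'\setminus\cG'$. Its dimension $v$ is at most $r/60$. A bar denotes orthogonal projection on $V^\perp$.

Project the third factor of $\sum J_D-\sum J'_S$ on $V^\perp$. All deleted terms vanish. For $D\in\cG$, applying $a_D^*$ to the first factor then gives
\begin{equation}\label{eq:slice}
m_D\,b_D\otimes\bar c_D\approx\sum_{S\in\cG'}b'_S\otimes z_{DS},\qquad z_{DS}=m'_S\langle a_D^*,a'_S\rangle\,\bar c'_S.
\end{equation}
For $S\in\cG'$, applying $b_S^*$ to \eqref{eq:slice} gives
\begin{equation}\label{eq:fiber}
m_D\langle b_S^*,b_D\rangle\,\bar c_D\approx z_{DS}.
\end{equation}

\medskip\noindent\emph{Step 2. The projection damages few sets.} Let $\cZ=\{D\in\cG:\norm{\bar c_D}\leq\kappa^{-8}\}$. Call $S\in\cG'$ a \emph{neighbor} of $D\in\cG\setminus\cZ$ if $\bar c'_S\neq0$ and the sine of the angle between the lines through $\bar c_D$ and $\bar c'_S$ is below $\kappa^{-10}$. This sine is a metric on lines, since it is the operator norm of the difference of their orthogonal projections. Let $\cW$ contain the sets in $\cG\setminus\cZ$ with at least two neighbors. We claim that
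\begin{equation}\label{eq:count}
\abs{\cZ\cup\cW}\leq4v.
\end{equation}

Let $\cN$ be the set of all neighbors of members of $\cW$. Join two members of $\cN$ if they are neighbors of the same member of $\cW$. This graph has no isolated vertex. Properly two-color a spanning tree of each component, and let $\cN_0$ be the smaller color class. Then $\abs{\cN_0}\leq\abs{\cN}/2$, and each vertex lies in $\cN_0$ or is adjacent to a vertex in $\cN_0$. Put
\[
V_1=V+\operatorname{span}\{c'_S:S\in\cN_0\}.
\]
By the triangle inequality for the sine, every $c'_S$ with $S\in\cN$ and every $c_D$ with $D\in\cW$ lies within $3\kappa^{-10}\leq\kappa^{-8}$ of $V_1$. Every $c_D$ with $D\in\cZ$ lies within $\kappa^{-8}$ of $V\subseteq V_1$.

Lemma~\ref{lem:volume}(ii) for the primed system gives $\abs{\cN}\leq\frac43(v+\abs{\cN}/2)$. Hence $\abs{\cN}\leq4v$ and $\dim V_1\leq3v$. Lemma~\ref{lem:volume}(ii) for the unprimed system now gives \eqref{eq:count}.

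\emph{Flag} the sets deleted in Step~1 and the sets in $\cZ\cup\cW$. At most $r/60+4r/60=r/12$ sets are flagged.

\medskip\noindent\emph{Step 3. Matching one factor.} We show that every unflagged $D\in\cD\cup\cD'$ satisfies
\begin{equation}\label{eq:factor}
m_D(b_D-b'_D)\approx0.
\end{equation}
This is trivial if $D\notin\cD$, so let $D\in\cG\setminus(\cZ\cup\cW)$. Suppose $S\in\cG'$ is not a neighbor of $D$. Since $z_{DS}$ is a multiple of $\bar c'_S$, its distance from the line through $\bar c_D$ is at least $\kappa^{-10}\norm{z_{DS}}$. By \eqref{eq:fiber}, $z_{DS}\approx0$.

If $D$ has no neighbor, then \eqref{eq:slice} gives $m_D\approx0$, because $\norm{b_D}\geq1/\kappa$ and $\norm{\bar c_D}>\kappa^{-8}$. This implies \eqref{eq:factor}.

Otherwise $D$ has exactly one neighbor $S$, and $m_Db_D\otimes\bar c_D\approx b'_S\otimes z_{DS}$. Applying $\bar c_D/\norm{\bar c_D}^2$ to the last factor gives $m_Db_D\approx\mu b'_S$ for some scalar $\mu$. Summing coordinates gives $m_D\approx\mu$, so $m_D(b_D-b'_S)\approx0$. If $S=D$, this is \eqref{eq:factor}. If $S\neq D$, the two vectors have different supports, so $\norm{b_D-b'_S}\geq1/\kappa$. Then $m_D\approx0$, and \eqref{eq:factor} holds again.

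\medskip\noindent\emph{Step 4. Matching whole terms.} Run Steps~1--3 six times, once for each cyclic order of the three factors and each order of the two systems. At most $r/2$ sets are ever flagged. If no deletions are needed, then $v=0$ in each run and no set is flagged.

Let $D$ be a set that is never flagged, and put $M=\max\{m_D,m'_D\}$. By \eqref{eq:factor},
\begin{equation}\label{eq:all}
M(a_D-a'_D)\approx0,\qquad M(b_D-b'_D)\approx0,\qquad M(c_D-c'_D)\approx0.
\end{equation}
If $D$ belongs to only one family, then $\norm{a_D-a'_D}\geq1/\kappa$. So $M\approx0$, and \eqref{eq:match} holds.

If $D$ belongs to both, return to the first run, in which $D\in(\cG\setminus\cZ)\cap\cG'$. Take $S=D$ in \eqref{eq:fiber} and use \eqref{eq:all} on each side:
\[
m_D\bar c_D\approx m_D\langle b_D^*,b_D\rangle\bar c_D\approx m'_D\langle a_D^*,a'_D\rangle\bar c'_D\approx m'_D\bar c'_D\approx m'_D\bar c_D.
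\]
Since $\norm{\bar c_D}>\kappa^{-8}$, we get $m_D\approx m'_D$. Together with \eqref{eq:all}, this gives \eqref{eq:match}.
\end{proof}

Now take two $\kappa$-systems with at most $d\geq1$ sets each. Remove from both all sets that satisfy \eqref{eq:match}. At most $r/2$ sets remain. Since $r\leq2\kappa$, the norm of the difference between the remaining sums is at most $(1+r\kappa^{C_0})\eta\leq\kappa^{C_0+3}\eta$. Apply Lemma~\ref{lem:round} again, and continue.

Nothing remains after $1+\lfloor\log_2(2d)\rfloor$ rounds. A set removed in round $j$ has $\norm{J_D-J'_D}\leq\kappa^{(C_0+3)j}\eta$. Summing over sets and changing norms costs a fixed power of $\kappa$. Hence
\begin{equation}\label{eq:system}
\sum_D\norm{J_D-J'_D}_1\leq\kappa^{C\log(2d)}\,\Bigl\lVert\sum_DJ_D-\sum_DJ'_D\Bigr\rVert_\infty.
\end{equation}
Theorem~\ref{thm:stability} is the case $I=\cY$ and $\kappa=1/\eps$. \qed

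\subsection{Proof of Proposition~\ref{prop:two}}

The construction mimics the two representations of a first-order moving average. First allow all sets $D_k$, $k\geq1$. In one population choice is uniform, and $D_k$ has weight $\mu_k=\frac23k^23^{-k}$. In the other, choice follows Example~\ref{ex:main}, and $D_k$ has weight $\mu'_k=\frac29\sigma_k^23^{-k}$.

Let $y\leq y'$. The history $(y,y')$ has mass $\frac23\sum_{k\geq y'}3^{-k}=3^{-y'}$ in the first population. In the second, its mass is
\[
\frac29\,3^{-y'}\sum_{j\geq0}3^{-j}u_ju_{j+y'-y}.
\]
The sum equals $3\cdot\frac32$ if $y'-y$ is odd and $(1+\frac93)\cdot\frac98$ if it is even. Both values are $\frac92$. By symmetry, the two populations give the same mass to every history. The total mass is $\sum_k(2k-1)3^{-k}=1$, so $\mu$ and $\mu'$ are probability distributions. Moreover, $\mu_1-\mu'_1=4/27$.

Both $\mu_k$ and $\mu'_k$ are at most $k^23^{-k}$. For $Y\geq10$, we have $\sum_{k>Y}k^23^{-k}\leq Y^23^{-Y}<0.002$, because successive terms have ratio below $0.4$. Condition each population on $k\leq Y$. This moves the distribution of sets and the distribution of histories by at most $Y^23^{-Y}$ in total variation. The resulting structures satisfy Assumption~\ref{ass:floor}, with $\TV(m,m')>0.14$ and $\TV(P_\theta,P_{\theta'})\leq2Y^23^{-Y}$. Lemma~\ref{lem:twopoint}(ii) gives the result. \qed

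\subsection{Proof of Proposition~\ref{prop:poly}}

For the lower bound, compare a population in which everyone faces $\{1\}$ with one in which everyone faces $\{1,2\}$ and chooses $2$ with probability $\eps$. Each satisfies (i) and (ii). For any $T$, their distributions of histories are within $\eps T$ in total variation. By Lemma~\ref{lem:twopoint}(ii), accuracy at both requires
\begin{equation}\label{eq:simple}
n\geq0.9/(\eps T).
\end{equation}

For the upper bound, we show that each $F_t(\cdot\mid D)$ is at distance at least $\eps^2$ from the span of the other vectors of period $t$. Under (i), the coordinate of the excluded choice gives distance at least $\eps$.

Under (ii), list the family as $S_1\subsetneq\dots\subsetneq S_d$. Choose $y_j\in S_j\setminus S_{j-1}$, with $S_0=\emptyset$, and put $p_{jk}=F_t(y_j\mid S_k)$. Let $h=\sum_k\alpha_kF_t(\cdot\mid S_k)$ and $A_j=\sum_{k\geq j}\alpha_k$. Summation by parts gives
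\[
h(y_j)=p_{jj}A_j-\sum_{k>j}(p_{j,k-1}-p_{jk})A_k.
\]
The differences in parentheses are nonnegative and sum to at most $p_{jj}$. So $\abs{A_j}\leq\norm{h}/\eps+\max_{k>j}\abs{A_k}$, where an empty maximum is zero. Backward induction gives $\abs{A_j}\leq d\norm{h}/\eps$. Hence $\abs{\alpha_j}\leq2d\norm{h}/\eps\leq\eps^{-2}\norm{h}$ for all $j$, which is the claimed distance bound.

The last statement of Lemma~\ref{lem:round}, with $\kappa=1/\eps$, now gives $\TV(m,m')\leq\eps^{-C}\norm{P_\theta-P_{\theta'}}_\infty$ for any two structures in the class. Let $\cA$ consist of the $Y^3$ histories. The diameter of $\cC_n$ is at most $2\eps^{-C}r_n$. This is below $0.05$ once $n$ exceeds a fixed power of $1/\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:cs}}

\emph{(i).} Any two members of $\cC_n$ satisfy $\norm{P_\theta-P_{\theta'}}_{\cA}\leq2r_n$. Apply Theorem~\ref{thm:stability} to the first three periods with $d=Y$. The factor $\sqrt{\log(40Y^3)}$ is absorbed by enlarging $C$.

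\emph{(ii).} Let $\Delta=\rho^{-q/24}$, and let $\bar m$ be uniform on the standard chain. For $s\in[0,1]$, put
\[
m_s=\tfrac12\bar m+\tfrac{1+s}4m^++\tfrac{1-s}4m^-,
\]
and let $P_s$ be its distribution of histories. Every $m_s$ is in the class, and $\TV(m_s,m_0)=s/4$. Since $P_0\geq(P^++P^-)/4$,
\[
\chi^2(P_s,P_0)=\sum\frac{(P_s-P_0)^2}{P_0}\leq\frac{s^2}4\norm{P^+-P^-}_1\leq\frac{s^2\Delta}2.
\]
Take $s=\min\{1,(n\Delta)^{-1/2}\}$. The $\chi^2$ divergence between the two samples is at most $e^{1/2}-1$. So their total variation distance is at most $\frac12(e^{1/2}-1)^{1/2}<0.41$. Under $m_0$, a confidence set with uniform coverage contains $m_s$ with probability at least $0.54$ and contains $m_0$ with probability at least $0.95$. It contains both with probability at least $0.49$. \qed

\subsection{Proof of Proposition~\ref{prop:long}}

\noindent\emph{Step 1. The events.} Let $K=\lfloor T/10\rfloor\geq T/20$, so that $\eps K\geq1/(20\rho)$. An available alternative is chosen at least once in $K$ given periods with probability at least
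\[
1-e^{-\eps K}\geq p:=1/(40\rho).
\]
Fix disjoint blocks of periods: $\cT_0$ of length $K$, and $\cT_1,\cT_2,\cT_3$ of length $3K$ each.

For $D\subseteq\cY$, let $H_D$ be the event that all choices in $\cT_0$ lie in $D$. Given $z,z'\in\cY$ and $i\in\{1,2,3\}$, let $B_i(y)$ be the event that each of $z$, $z'$, and $y$ is chosen during $\cT_i$. Let $B_i(0)$ be the sure event. The collection $\cA$ consists of the events
\[
H_D\cap B_1(y_1)\cap B_2(y_2)\cap B_3(y_3)
\]
for all $D$, $z$, $z'$, and $y_1,y_2,y_3\in\{0\}\cup\cY$. It has at most $2^Y(Y+1)^5$ members.

\medskip\noindent\emph{Step 2. Three kinds of sets.} Fix $\theta$, $\theta'$, and a nonempty $D$. Choose $z\in D$ outside the largest member of $\cD$ that does not contain $D$. If there is no such member, take any $z\in D$. Choose $z'\in D$ in the same way for $\cD'$. By nestedness, a set $S\in\cD\cup\cD'$ contains both $z$ and $z'$ if and only if $D\subseteq S$.

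Call $S$ \emph{low} if $D\not\subseteq S$, \emph{near} if $D\subseteq S$ and $\abs{S\setminus D}<\ell$, and \emph{far} otherwise. Each family has at most $\ell$ near sets. There are no far sets when $\ell=Y$. Let $I$ consist of $0$, $z$, and the elements of $S\setminus D$ for all near sets $S$ in either family. By nestedness, $\abs{I}\leq2+2(\ell-1)=2\ell$.

Let $v_{i,S}\in\mathbb{R}^I$ have entries $\Pr(B_i(y)\mid\mathbf{D}=S)$. The probabilities of the events of Step~1 with $y_1,y_2,y_3\in I$ form the array
\[
\sum_{S\in\cD}m(S)\Pr(H_D\mid\mathbf{D}=S)\;v_{1,S}\otimes v_{2,S}\otimes v_{3,S}.
\]
The three kinds of sets enter as follows.
\begin{itemize}
\item For a far set, $\Pr(H_D\mid\mathbf{D}=S)\leq(1-\ell\eps)^K\leq e^{-\ell/(20\rho)}$. So all far sets together contribute at most $e^{-\ell/(20\rho)}$ to each entry.
\item For a low set, $v_{i,S}=e_0$. So the low sets merge into a single term whose factors have support $\{0\}$.
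\item For a near set, $v_{i,S}$ has support $\{0,z\}\cup(S\setminus D)$. Its entries there lie in $[p^3,1]$, as one sees by splitting $\cT_i$ into three blocks of length $K$.
\end{itemize}

\medskip\noindent\emph{Step 3. Reduction to \eqref{eq:system}.} Drop the far sets. Divide each remaining $v_{i,S}$ by the sum of its entries, and absorb that sum into the weight. The supports are distinct and nested. So we obtain a $\kappa$-system on $I$ with at most $\ell+1$ sets, where
\[
\kappa=2\ell/p^3\leq(\rho\ell)^{20}.
\]
Do the same for $\theta'$. In each entry, the sums of the two systems differ by at most
\[
\norm{P_\theta-P_{\theta'}}_{\cA}+2e^{-\ell/(20\rho)}\,\mathbf{1}\{\ell<Y\}.
\]
A term with support $\{0,z\}$ can come only from $S=D$. Its $(0,0,0)$ entry equals $m(D)$, because $\Pr(H_D\mid\mathbf{D}=D)=1$. If $D\notin\cD$, both the term and $m(D)$ are zero. The same holds for $\theta'$. So \eqref{eq:system} bounds $\abs{m(D)-m'(D)}$ as claimed. \qed

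\subsection{Proof of Theorem~\ref{thm:main}}

Let $M=\min\{Y,\rho\}\geq2$.

\medskip\noindent\emph{Step 1. The lower bound $\log Y$.} Let $k=\lfloor Y/2\rfloor$. Draw $k$ distinct sets of the standard chain uniformly at random, and let $m$ be uniform on them. Let choice be uniform on every set, and reveal each sampled DM's set to the researcher. Given the data, each set that was not seen belongs to the support of $m$ with probability at most $k/Y\leq1/2$. Hence
\[
\mathbb{E}\,[1-\TV(\hat m,m)]=\mathbb{E}\sum_D\min\{\hat m(D),m(D)\}\leq\frac nk+\frac12.
\]
For an estimator that is accurate at every such $m$, the left side is at least $0.95^2>0.9$. So $n^*\geq0.4k\geq Y/8$. Since also $n^*\geq1$, we get $\log(1+n^*)\geq(\log Y)/C$.

\medskip\noindent\emph{Step 2. The lower bound $\log\rho\cdot\log M$.} Suppose $M<2^{80}$. Then \eqref{eq:simple} and $n^*\geq1$ give $\log(1+n^*)\geq(\log\rho)/C$, and $\log M$ is bounded. Suppose instead $M\geq2^{80}$. Then $q=\lfloor(\log_2M)/20\rfloor$ satisfies the conditions of Theorem~\ref{thm:lower}, and Lemma~\ref{lem:twopoint}(ii) gives $n^*\geq0.9\rho^{q/24}$. In both cases $\log(1+n^*)\geq(\log\rho\cdot\log M)/C$.

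Each argument in Steps~1 and~2 varies only $m$, with a fixed time-invariant $F$ on the standard chain. The strongest of them proves the lower bound and the last sentence of the theorem.

\medskip\noindent\emph{Step 3. The upper bound for $3\leq T<10$.} Proposition~\ref{prop:cs}(i) gives $\log(1+n^*)\leq C\log(1/\eps)\log Y$. Here $2Y\leq1/\eps\leq9\rho$. So $\log(1/\eps)\leq C\log\rho$ and $\log Y\leq C\log M$, and the bound is at most $C\Lambda$.

\medskip\noindent\emph{Step 4. The upper bound for $T\geq10$.} Use the collection $\cA$ of Proposition~\ref{prop:long}, and let $\Gamma(\ell)=(\rho\ell)^{C_1\log(2\ell)}$ be the factor in that proposition. Two nested families contain at most $2Y$ sets together. So the diameter of $\cC_n$ is at most
\begin{equation}\label{eq:diam}
2Y\,\Gamma(\ell)\,r_n+2Y\,\Gamma(\ell)\,e^{-\ell/(20\rho)}\,\mathbf{1}\{\ell<Y\}.
\end{equation}
Let $\ell_0=\lceil C_2\rho^2\log(2Y)\rceil$ with $C_2\geq1$. Then $\rho\leq\sqrt{\ell_0}$, and so
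\[
\log\Gamma(\ell_0)\leq2C_1\log^2(2\ell_0),\qquad\frac{\ell_0}{20\rho}\geq\frac{\sqrt{\ell_0}+C_2\log(2Y)}{40}.
\]
Choose the absolute constant $C_2$ so large that $\sqrt{\ell_0}/40\geq2C_1\log^2(2\ell_0)$ and $C_2\log(2Y)/40\geq\log(80Y)$. With $\ell=\min\{Y,\ell_0\}$, the second term of \eqref{eq:diam} is at most $1/40$. Since $\log(40\abs{\cA})\leq CY$, the first term is at most $1/40$ once $n\geq CY^3\Gamma(\ell)^2$. The estimator is then accurate, so
\[
\log(1+n^*)\leq C\log Y+2\log\Gamma(\ell).
\]
If $\rho\geq Y$, then $\ell\leq Y$ gives $\log\Gamma(\ell)\leq C\log\rho\cdot\log Y\leq C\Lambda$. If $\rho<Y$, then $\ell\leq\ell_0$ gives
\[
\log\Gamma(\ell)\leq C\bigl(\log\rho+\log\log(8Y)\bigr)^2\leq C(\log^2\rho+\log Y)=C\Lambda.
\]
In both cases $\log(1+n^*)\leq C\Lambda$. \qed

\end{document}
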